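# Boosting Regressors Without Relabeling: The Optimal Numbers of Calls and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosting assumes that its base learner keeps an edge on residuals. We determine what boosting can achieve when the base learner is only promised correlation $\epsilon$ with the true labels, under every reweighting. For noise-free labels in $\mathbb R^k$ with $k$ fixed, squared error $\rho$ takes $\Theta(\epsilon^{-(k+1)}\rho^{-k/2})$ calls. It takes $\Theta(d\,\epsilon^{-(k+1)}\ln(1/\epsilon)\,\rho^{-\max(1,k/2)})$ examples, where $d$ bounds the pseudo-dimension of the base class. We also give tight bounds for approximate interpolation. When $k$ grows, boosting fails: with subexponentially many calls, or subexponentially many examples, no algorithm can guarantee a constant-factor improvement on a single call.

**Keywords:** boosting, regression, weak learning, reweighting, sample complexity, cutting planes

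## 1. Introduction

Instances are drawn independently from an unknown distribution $\mathcal P$ on a set $X$. An unknown function $g$ labels them with points of the unit ball $B\subset\mathbb R^k$. Ordinary regression is the case $k=1$. We have a base learner which, however the examples are weighted, returns a function slightly correlated with their labels. Can it be made arbitrarily accurate, and at what cost?

Duffy and Helmbold (2002) identified the obstacle. A base regressor can answer every reweighting with the same mediocre function, and linear combinations of its answers then make no progress. Their algorithms therefore replace the labels by residuals, or by the signs of residuals. If the correlation $\epsilon$ survives this relabeling, $O(\epsilon^{-2}\ln(1/\rho))$ calls give squared error $\rho$. They regarded that assumption as the main weakness of their theory. They asked for weaker assumptions, and for conditions that keep the constructed samples within the competence of the base learner.

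We solve the problem in which the base learner is competent on the true labels only. For squared error and for approximate interpolation, and for every fixed $k$, we find the optimal numbers of calls and examples up to constant factors. The results have three main consequences.

- **Scalar regression needs almost no more data than classification.** The optimal sample size is $\Theta(d\,\epsilon^{-2}\ln(1/\epsilon)/\rho)$.
- **Competence on residuals is worth an exponential saving in calls.** Without it, scalar regression takes $\Theta(\epsilon^{-2}\rho^{-1/2})$ calls. Each further output multiplies this by a factor of order $1/(\epsilon\sqrt\rho)$.
- **With many outputs, weak learners cannot be boosted efficiently.** One call gives sample error $1-\epsilon^2$. Guaranteeing generalization error $0.99(1-\epsilon^2)$ takes $e^{\Omega(k)}$ calls and $e^{\Omega(k)}$ examples, for every $\epsilon<1$.

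Our algorithms never change a label. Our lower bounds allow arbitrary relabeling and arbitrary rules for combining hypotheses.

Throughout, $|\cdot|$ is the Euclidean norm, $\Omega$ is the ball of radius 2, and $\mu$ is the uniform distribution on $\Omega$. The letter $C$ and asymptotic notation hide constants that depend only on $k$, except in statements about growing $k$. We make the usual measurability assumptions, and all unspecified choices follow fixed rules.

Section 2 reviews earlier work. Section 3 states the theorems and algorithms, and Section 4 proves them. Three short lemmas and the standard facts we use are in the appendix.

## 2. Relation to other work

### 2.1. Classification

Schapire (1990) proved that weak and strong learnability coincide for classification. Freund (1995) showed that majority votes need $\Theta(\epsilon^{-2}\ln(1/\rho))$ calls. Alon et al. (2021) showed that richer combining rules need fewer calls when the base class is simple. Larsen and Ritzert (2022) found the optimal sample size, which is of order $d/(\epsilon^2\rho)$. The additional $\ln(1/\epsilon)$ in our scalar bound comes from measuring the edge by a correlation coefficient.

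We borrow two techniques from classification. Lemma 4.3 is the reweighting argument of AdaBoost (Freund & Schapire, 1997). Lemma 4.5 adapts the analysis of small majorities by Aden-Ali et al. (2024) and by Høgsgaard, Larsen, and Mathiasen (2024).

### 2.2. Regression

The closest work is that of Kalai (2004), who showed that regression graphs boost a scalar correlation learner at polynomial cost. The qualitative fact that scalar regression can be boosted without residuals is his. Globus-Harris et al. (2023) also avoid relabeling, by calling a least squares learner on the level sets of the current predictor. Both papers allow noise, which we do not, and their weak learning conditions differ from ours. To our knowledge, neither optimal bounds for correlation boosting nor its dependence on the number of outputs had been determined.

Median boosting also works by reweighting (Kégl, 2003; Hanneke, Kontorovich, & Sadigurschi, 2019), and Qian and Ge (2026) extend it to vectors. Its base learner must already attain the final precision on most of the weight. Here the precision itself has to be boosted.

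Our algorithms ask on which side of a reference point the label lies. For $k=1$ this is the question asked by AdaBoost.R (Freund & Schapire, 1997). Randomized cutting planes are familiar from convex optimization (Bertsimas & Vempala, 2004).

### 2.3. Sample relabeling

The following example shows how our assumption differs from that of Duffy and Helmbold. Let $g=u\circ f$, where all difference quotients of $u:\mathbb R\to\mathbb R$ lie in $[\epsilon,1]$. Under every distribution, $\operatorname{Cov}(f,g)\ge\epsilon\operatorname{Var}f$ and $\operatorname{Var}g\le\operatorname{Var}f$. A learner that always returns $f$ therefore has correlation at least $\epsilon$ with the true labels. Its correlation with the first least squares residual is zero.

This example also shows that the master function must, in general, be nonlinear in the base hypotheses.

## 3. Methodology and algorithms

### 3.1. The model and the main theorems

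For a distribution $D$ on instances, let
$$\operatorname{Cov}_D(f,g)=\mathbf E_D\langle f-\mathbf E_Df,\ g-\mathbf E_Dg\rangle,\qquad \sigma_f^2=\operatorname{Cov}_D(f,f).$$
The *edge* of $f$ is $\operatorname{Cov}_D(f,g)/(\sigma_f\sigma_g)$, or zero if $\sigma_f=0$. This is the edge used for Duffy and Helmbold's SquareLev.R, measured against the true labels.

The base class $\mathcal F$ consists of functions $X\to\mathbb R^k$. It is closed under $f\mapsto\alpha f+b$ for $\alpha\in\mathbb R$ and $b\in\mathbb R^k$. Each coordinate has pseudo-dimension at most $d$: for each $j$, the sets $\{(x,t):f_j(x)\ge t\}$ have VC dimension at most $d$.

**Definition 3.1.** A *base learner* maps a weighted, labeled sample to a member of $\mathcal F$. It may use fresh randomness, and keeps no state between calls. It is *$\epsilon$-weak for $g$* if its answer has edge at least $\epsilon$ whenever the labels are those of $g$ and $\sigma_g>0$. Nothing is promised on other labels.

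**Definition 3.2.** A *master* knows $X,k,d,\epsilon$ and the required accuracy, but not $\mathcal P$, $g$ or $\mathcal F$. It draws $m$ examples and makes at most $T$ calls on the sampled instances, with any weights and labels. It may evaluate the answers anywhere, and outputs any $F:X\to\mathbb R^k$. It achieves

- *squared error $\rho$* if $\mathbf E|F(x)-g(x)|^2\le\rho$;
- *$(\eta,\rho)$-interpolation* if $\Pr\{|F(x)-g(x)|>\eta\}\le\rho$.

The guarantee must hold for every $\mathcal P$, $g$, $\mathcal F$ and $\epsilon$-weak learner. The randomness includes both the training run and $x\sim\mathcal P$.

**Theorem 3.3.** *There is an absolute constant $d_0$ with the following property. Fix $k\ge1$, and let $\epsilon\le1/16$, $\rho\le1/64$, $\eta\le1/8$ and $d\ge d_0$. Up to constant factors, the least possible $T$ and the least possible $m$ are as follows.*

| Goal | Calls | Examples |
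|---|---|---|
| squared error $\rho$ | $\epsilon^{-(k+1)}\rho^{-k/2}$ | $d\,\epsilon^{-(k+1)}\ln(1/\epsilon)\,\rho^{-\max(1,k/2)}$ |
| $(\eta,\rho)$-interpolation | $\epsilon^{-(k+1)}\eta^{-k}\ln(1/\rho)$ | $d\,\epsilon^{-(k+1)}\ln(1/\epsilon)\,\eta^{-k}\rho^{-1}$ |

*The lower bound on calls in the second row assumes $d\ge d_0\ln(\epsilon^{-1}\ln(1/\rho))$. All upper bounds hold for every $d\ge1$ and use reweighting alone. The optimal numbers of calls are attained with polynomially many examples. The optimal numbers of examples are attained with numbers of calls that are optimal up to logarithmic factors.*

**Theorem 3.4.** *Let $k\ge2$, $d\ge d_0$, $0<\epsilon<1$ and $0<\tau<1/3$. A master with $\min(m,T)\le\tau e^{\tau^2(k-1)/2}$ cannot achieve any squared error smaller than $(1-3\tau)(1-\epsilon^2)$.*

### 3.2. Pointers

Our algorithms use the base learner in only one way. Given its answer $f$, form the least squares fit
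$$h=\mathbf E_Dg+\frac{\operatorname{Cov}_D(f,g)}{\sigma_f^2}\,(f-\mathbf E_Df)\in\mathcal F.$$
If $\sigma_g=0$, take $h=\mathbf E_Dg$. In either case, for every $\theta\in\mathbb R^k$,
$$\mathbf E_D|h-g|^2\le(1-\epsilon^2)\sigma_g^2\le(1-\epsilon^2)\,\mathbf E_D|g-\theta|^2. \tag{1}$$

We turn (1) into a prediction of the direction from a *pivot* $\theta$ to the label. Fix the constants
$$a=\frac1{2k+2},\qquad \lambda=4^{1/a},\qquad T_0=\lceil48\lambda/\epsilon^2\rceil,\qquad \kappa=\frac1{2\sqrt{T_0}}.$$
Thus $\kappa$ is of order $\epsilon$. For a unit vector $v$, define a cone and a half-space:
$$\Gamma(\theta,v)=\{y:\langle v,y-\theta\rangle\ge\kappa|y-\theta|\},\qquad H(\theta,v)=\{y:\langle v,y-\theta\rangle>0\}.$$

A *pointer* at $\theta$ assigns a unit vector $v(x)$ to each instance. It is trained for a scale function $s:X\to[0,\infty)$ and a ratio $R\ge1$. An instance is *in range* if
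$$0<s(x)/R\le|g(x)-\theta|\le s(x).$$
The pointer *misses* $x$ if $x$ is in range and $g(x)\notin\Gamma(\theta,v(x))$.

PointLev trains a pointer using the potential and weight function
$$\Phi(S,Q)=1-\frac{(S-3)^2}{S^2+Q},\qquad W(S,Q)=\frac{(S-3)(Q+3S)}{(S^2+Q)^2}$$
for $S>3$ and $Q\ge0$. For $S\le3$ we set $\Phi=1$ and $W=0$. Here $S$ records progress toward the label, and $Q$ records the squared lengths of the steps.

> **Input:** $\theta,s,R$, and in-range examples $(x_i,y_i)$ with weights $\omega_i$ summing to 1.
>
> Set $S_i=12\lambda$, $Q_i=0$ and $u_i=(y_i-\theta)/|y_i-\theta|$. For $t=1,\dots,T_0$:
>
> 1. Call the base learner with $D(x_i)\propto\omega_iW(S_i,Q_i)/|y_i-\theta|^2$, and form the fit $h_t$.
> 2. Let $z_t(x)$ be $h_t(x)-\theta$ with each coordinate clipped to $[-s(x),s(x)]$.
> 3. Put $\xi_{ti}=z_t(x_i)/|y_i-\theta|$. Add $\langle\xi_{ti},u_i\rangle-\epsilon^2/4$ to $S_i$, and add $|\xi_{ti}|^2+\epsilon^2/2$ to $Q_i$.
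>
> Let $M=\lceil\sqrt k\,RT_0\rceil$. Obtain $\hat z_t(x)$ by rounding each coordinate of $z_t(x)$ down to a multiple of $s(x)/M$.
>
> **Output:** the unit vector $v(x)$ in the direction of $\sum_t\hat z_t(x)$.

*Figure 1.* The PointLev algorithm.

Where $s(x)=0$ we put $\hat z_t(x)=0$. The direction of the zero vector is a fixed unit vector. If there are no examples of positive weight, we take every $h_t\equiv\theta$.

To *amplify* a procedure $J$ times, run it $J$ times. After each run, multiply the weights of the missed examples by $\lambda$ and renormalize.

To *merge* $J$ pointers at $\theta$, choose for each $x$ a unit vector whose cone contains every point that lies outside fewer than $J/(k+1)=2aJ$ of their cones. Lemma A.3 shows that this is possible. A *$J$-fold pointer* is obtained by amplifying PointLev $J$ times and merging the results.

Pointers locate the label through the following geometric fact. Let the *tube* $L(y,y')$ consist of the points at distance less than $\kappa|y-y'|/4$ from the middle half of the segment $[y,y']$. By Lemma A.2, there is $c_0=c_0(k)\in(0,1]$ such that, for $y,y'\in B$,
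$$L(y,y')\subset\Omega,\qquad \mu(L(y,y'))\ge c_0\,\epsilon^{k-1}|y-y'|^k, \tag{2}$$
$$y,y'\in\Gamma(\theta,v)\ \Longrightarrow\ L(y,y')\subset H(\theta,v). \tag{3}$$
Since $\theta\notin H(\theta,v)$, a cone whose pivot lies in the tube excludes at least one of $y,y'$.

### 3.3. A cutting plane master

For each instance, CutLev maintains a set $Y_n(x)$ of candidate labels and a convex set $U_n(x)$ containing all tubes between candidates. Write $w_n(x)=\mu(U_n(x))$.

> **Input:** examples with weights $\omega_i$ summing to 1, and an integer $N$.
>
> Set $Y_0(x)=B$, $U_0(x)=\Omega$, $s\equiv3$ and $R=3N^3$. For $n=1,\dots,N$:
>
> 1. Draw $\theta_n\sim\mu$. Call $x$ *active* if $\theta_n\in U_{n-1}(x)$.
> 2. Let $J_n=1+\lceil3\log_2(N/n)\rceil$. Train a $J_n$-fold pointer $v_n$ at $\theta_n$ on the active in-range examples, with weights proportional to $\omega_i\,w_{n-1}(x_i)^{2/k}$.
> 3. For active $x$, set $Y_n=Y_{n-1}\cap\Gamma(\theta_n,v_n(x))$ and $U_n=U_{n-1}\cap H(\theta_n,v_n(x))$. For other $x$, change neither set.
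>
> **Output:** $F(x)$, a point of the last nonempty $Y_n(x)$.

*Figure 2.* The CutLev algorithm, which gives the optimal numbers of calls.

### 3.4. A voting master

VoteLev uses a fixed multiset $\Theta$ of $N\ge2$ pivots. We require that its empirical measure $\hat\mu$ satisfy
$$\mu(A)\le2\hat\mu(A)+\nu,\qquad \hat\mu(A)\le2\mu(A)+\nu,\qquad \nu=\frac{C\ln N}{N}, \tag{4}$$
for every tube and every ball $A$. These sets are described by boundedly many polynomial inequalities of bounded degree. Their VC dimension is therefore bounded in terms of $k$, and $\Theta$ exists by fact (F3).

Each stage uses the previous predictor to estimate the distance from each pivot to the label. This keeps $R$ independent of the required accuracy.

> **Input:** $m\ge12k+12$ examples and the pivots $\Theta$.
>
> Set $F_0=0$, $r=64/(c_0\epsilon)$, $R=r^2$ and $J=\lfloor\log_2(m/(6k+6))\rfloor$. For $j=1,\dots,J$:
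>
> 1. Take $3k+3$ fresh blocks of $2^j$ examples each.
> 2. For each $\theta\in\Theta$, let $s(x)=r|F_{j-1}(x)-\theta|$. On each block, train a $(j+1)$-fold pointer with uniform weights on the in-range examples. Merge these $3k+3$ pointers into $v_\theta$.
> 3. Let $F_j(x)$ be a point $y\in B$ minimizing $\hat\mu\{\theta:y\notin\Gamma(\theta,v_\theta(x))\}$.
>
> **Output:** $F=F_J$.

*Figure 3.* The VoteLev algorithm, which gives the optimal numbers of examples.

## 4. Proofs of main results

### 4.1. Performance of PointLev

**Theorem 4.1.** *The examples missed by PointLev have total weight at most $1/\lambda$.*

*Proof.* Initially $\sum_i\omega_i\Phi(S_i,Q_i)\le6/(12\lambda)$. We show that this sum never increases. While it is below 1, some $\omega_iW(S_i,Q_i)$ is positive, so $D$ is well defined.

The vector $y_i-\theta$ lies in the clipping cube, so $|z_t(x_i)-(y_i-\theta)|\le|h_t(x_i)-y_i|$. By (1) and the choice of $D$,
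$$\sum_i\omega_iW(S_i,Q_i)\bigl(1-\epsilon^2-|\xi_{ti}-u_i|^2\bigr)\ge0.$$
Let $b_i$ and $q_i$ be the increments of $S_i$ and $Q_i$. The bracket equals $2b_i-q_i$, and $b_i^2\le2|\xi_{ti}|^2+\epsilon^4/8\le2q_i$. Lemma A.1 now shows that the weighted potential does not increase.

By Markov's inequality, all but weight $1/\lambda$ of the examples finish with $\Phi<1/2$. Such an example has $S_i>3$ and $Q_i<S_i^2$. Put $A=\sum_t\xi_{ti}$. Then
$$\langle A,u_i\rangle=S_i-12\lambda+T_0\epsilon^2/4\ge S_i>3,\qquad |A|\le\sqrt{T_0Q_i}\le\sqrt{T_0}\,\langle A,u_i\rangle.$$
The rounded sum $\hat A=\sum_t\hat z_t(x_i)/|y_i-\theta|$ satisfies $|\hat A-A|\le T_0\sqrt k\,R/M\le1$. Hence
$$\langle\hat A,u_i\rangle\ge\tfrac23\langle A,u_i\rangle>0,\qquad |\hat A|\le\tfrac43\sqrt{T_0}\,\langle A,u_i\rangle.$$
This gives $\langle v(x_i),u_i\rangle\ge\kappa$. □

**Lemma 4.2.** *Fix $g,\theta,s,R$. As $h_t$ ranges over $\mathcal F$, the function $\hat z_t$ has at most $(2eMn/d)^{kd}$ restrictions to any $n\ge d$ instances. The sets of instances missed by possible outputs of PointLev have VC dimension at most $\Delta=Cd\,\epsilon^{-2}\ln(R/\epsilon)$.*

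*Proof.* Each coordinate of $\hat z_t(x)$ is determined by comparing that coordinate of $h_t(x)$ with $2M$ fixed thresholds. Fact (F1) gives the first claim. If $n\ge d$ instances are shattered, then $2^n\le(2eMn/d)^{kdT_0}$. This forces $n=O(dT_0\ln(T_0M))$. □

**Lemma 4.3.** *Suppose that, on any weights, a procedure misses expected weight at most $1/\lambda$. After it is amplified $J$ times, the examples missed at least $aJ$ times have expected original weight at most $2^{-J}$. If the hypothesis holds surely, so does the conclusion. In particular, a $J$-fold pointer misses weight at most $2^{-J}$.*

*Proof.* Each run multiplies the total unnormalized weight by at most $1+(\lambda-1)/\lambda\le2$, surely or in conditional expectation. An example missed at least $aJ$ times has had its weight multiplied by at least $\lambda^{aJ}=4^J$. The merged pointer misses no other example. □

### 4.2. Performance of CutLev

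**Theorem 4.4.** *CutLev makes at most $7NT_0$ calls. On every weighted sample,*
$$\mathbf E\sum_i\omega_i|F(x_i)-y_i|^2\le C(\epsilon^{k-1}N)^{-2/k}.$$

*Proof.* The number of calls follows from $\sum_nJ_n\le2N+3\log_2(N^N/N!)\le7N$.

*The volumes decrease.* Fix $x$ and put $U=U_{n-1}(x)$. The set $U\cap(2\theta_n-U)$ is symmetric about $\theta_n$. By convexity, it is empty unless $x$ is active. Whatever its direction, the cut removes half the volume of this set. Fubini's theorem gives the classical identity (Stein, 1956)
$$\int\operatorname{vol}\bigl(U\cap(2\theta-U)\bigr)\,d\theta=2^{-k}\operatorname{vol}(U)^2.$$
Therefore $\mathbf E[w_n\mid\text{past}]\le w_{n-1}-c_1w_{n-1}^2$, where $c_1=2^{-k-1}$.

Let $\zeta_n=\mathbf Ew_n^3$. Since $w_n^3\le w_{n-1}^2w_n$, Jensen's inequality gives $\zeta_n\le\zeta_{n-1}-c_1\zeta_{n-1}^{4/3}$. Hence $\zeta_n^{-1/3}\ge\zeta_{n-1}^{-1/3}+c_1/3$. Another use of Jensen's inequality yields
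$$\mathbf E\,w_{n-1}^q\le(C/n)^q\qquad(0<q\le3,\ 1\le n\le N+1). \tag{5}$$

*Volume controls error.* By (3) and induction, $U_n$ contains $L(y,y')$ for all $y,y'\in Y_n$. By (2),
$$\operatorname{diam}(Y_n)^2\le G\,w_n^{2/k},\qquad G=(c_0\epsilon^{k-1})^{-2/k}.$$

Each example falls into at least one of three cases.

1. Some pivot is within $N^{-3}$ of $y_i$. This has probability at most $N^{-2}$, and the squared error is at most 4.
2. The label $y_i$ belongs to $Y_N(x_i)$. The squared error is then at most $G\,w_N(x_i)^{2/k}$.
3. The label is first removed at a step $n$ at which the example is active and missed. Both $y_i$ and $F(x_i)$ lie in $Y_{n-1}(x_i)$, so the squared error is at most $G\,w_{n-1}(x_i)^{2/k}$.

By Lemma 4.3, the contribution of case 3 at step $n$ is at most
$$G\,2^{-J_n}\sum_i\omega_i\,w_{n-1}(x_i)^{2/k}\,\mathbf 1\{\theta_n\in U_{n-1}(x_i)\}.$$
The pivot $\theta_n$ is independent of the past. By (5), the expectation of this contribution is at most $CG(n/N)^3n^{-1-2/k}$. These terms sum to at most $CGN^{-2/k}$. The first two cases obey the same bound. □

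**Proof of the upper bounds on calls in Theorem 3.3.** For squared error, take $N=\lceil C\epsilon^{1-k}\rho^{-k/2}\rceil$ and uniform weights. The expected sample error is at most $\rho/2$.

For interpolation, take $N=\lceil C\epsilon^{1-k}\eta^{-k}\rceil$, so that the bound of Theorem 4.4 is at most $\eta^2/(9\lambda)$. Say that CutLev misses an example if its error exceeds $\eta/3$. It then misses expected weight at most $1/\lambda$.

Amplify it $\lceil\log_2(2/\rho)\rceil$ times, with fresh pivots. At $x$, output a prediction that is within $2\eta/3$ of more than half of the predictions, or $0$ if there is none. If more than half are within $\eta/3$ of the label, such a prediction exists and is within $\eta$ of the label. By Lemma 4.3, the expected fraction of the sample with error above $\eta$ is at most $\rho/2$.

To pass to $\mathcal P$, condition on all pivots. In both constructions, $F(x)$ is a fixed function of $T$ rounded vectors $\hat z_t(x)$, where $T$ is the budget of calls. By Lemma 4.2, there are at most $(2eMm/d)^{kdT}$ loss vectors on any $m\ge d$ instances. By (F2), the expected generalization error exceeds the expected sample error by at most $C\sqrt{dT\ln(Mm)/m}$. A polynomial $m$ makes this at most $\rho/2$. □

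### 4.3. Performance of VoteLev

**Lemma 4.5.** *Condition on the first $j-1$ stages and fix a pivot $\theta$. In stage $j$, the probability that $v_\theta$ misses a fresh instance is at most $C\Delta/2^j$.*

*Proof.* Let $n=2^j$ and consider one block. Let $\phi(x)$ be the fraction of its $j+1$ outputs of PointLev that miss $x$. Since $2^{-j-1}<1/n$, Lemma 4.3 gives $\phi<a$ throughout the block. The block's merged pointer misses $x$ only if $\phi(x)\ge2a$.

Fix $A\subset X$ and put $\psi(t)=\max(0,t/a-1)$. The function $\psi(\mathbf 1_A\phi)$ vanishes on the block and is at least 1 on $A\cap\{\phi\ge2a\}$. Also, $\phi$ is a convex combination of indicators of sets $E$ from a fixed family of VC dimension at most $\Delta$. By (F2), with independent uniform signs $\varsigma_i$,
$$\mathbf E\,\mathcal P(A\cap\{\phi\ge2a\})\le\frac2{an}\,\mathbf E\sup_E\sum_{i:\,x_i\in A}\varsigma_i\mathbf 1_E(x_i)\le C\sqrt{\frac{\Delta\,\mathcal P(A)}n}.$$
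The last step applies Jensen's inequality to the number of examples in $A$.

Let $p(x)$ be the probability, over the block and its training, that $\phi(x)\ge2a$. For $A=\{p>t\}$, the left side above is at least $t\,\mathcal P(A)$. Hence $\mathcal P\{p>t\}\le C\Delta/(nt^2)$.

The blocks are trained independently, and $v_\theta$ misses $x$ only if at least three of their pointers do. The probability of a miss is therefore at most
$$\binom{3k+3}{3}\int p^3\,d\mathcal P=\binom{3k+3}{3}\int_0^13t^2\,\mathcal P\{p>t\}\,dt\le\frac{C\Delta}n.\qquad\square$$

**Theorem 4.6.** *VoteLev makes $O(N\epsilon^{-2}\ln^2m)$ calls. For a fresh instance $x$, there is a random variable $Z\ge0$ such that*
$$|F(x)-g(x)|^k\le Z+C\epsilon^{1-k}\nu,\qquad \mathbf EZ\le\frac{Cd\ln(1/\epsilon)}{\epsilon^{k+1}m}.$$

*Proof.* Stage $j$ makes at most $N(3k+3)(j+1)T_0$ calls, which gives the first claim.

Let $\delta_j=|F_j(x)-g(x)|$. Let $e_j$ be the fraction of pivots whose pointers miss $x$ in stage $j$.

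Suppose $x$ is out of range for $\theta$. Then one of $|g(x)-\theta|$ and $|F_{j-1}(x)-\theta|$ is at most $1/r$ times the other. The smaller is at most $\delta_{j-1}/(r-1)\le2\delta_{j-1}/r$. Thus $\theta$ lies in one of two balls, each of $\mu$-measure at most $(\delta_{j-1}/r)^k$. By (4), the fraction of cones excluding $g(x)$ is at most
$$e_j+4(\delta_{j-1}/r)^k+2\nu.$$
The fraction excluding $F_j(x)$ is no larger, by the choice of $F_j(x)$.

Every pivot in $L(g(x),F_j(x))$ excludes one of these two points. By (2) and (4),
$$c_0\epsilon^{k-1}\delta_j^k\le4e_j+16(\delta_{j-1}/r)^k+9\nu.$$
The choice of $r$ turns this into
$$\delta_j^k\le\tfrac14\delta_{j-1}^k+C\epsilon^{1-k}(e_j+\nu).$$
Since $\delta_0\le1$, we may take $Z=4^{-J}+C\epsilon^{1-k}\sum_{j=1}^J4^{j-J}e_j$. Lemma 4.5 gives $\mathbf EZ\le C\epsilon^{1-k}\Delta/2^J$. Finally, $2^J\ge m/(12k+12)$, and $\Delta\le Cd\epsilon^{-2}\ln(1/\epsilon)$ because $R=r^2$. □

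**Proof of the upper bounds on examples in Theorem 3.3.** For interpolation, choose $N$ so that $C\epsilon^{1-k}\nu\le\eta^k/2$. The failure probability is then at most $2\,\mathbf EZ/\eta^k$.

For squared error, choose $N$ so that $C\epsilon^{1-k}\nu\le\rho^{k/2}/2$. If $k\ge2$, Jensen's inequality shows that $\mathbf EZ\le\rho^{k/2}/2$ suffices. If $k=1$, then $|F-g|\le\min(2,Z)+\sqrt\rho/2$. Hence $|F-g|^2\le4Z+\rho/2$, and $\mathbf EZ\le\rho/8$ suffices.

These conditions give the stated sample sizes. The required $N$ exceeds $\epsilon^{1-k}\eta^{-k}$, or $\epsilon^{1-k}\rho^{-k/2}$, by only a logarithmic factor. □

### 4.4. Lower bounds for a fixed number of outputs

We pack many binary problems into the label space. The base learner will help with one of them only when $D$ is concentrated on it.

Let $\epsilon\le1/16$, $0<\delta\le1/4$ and $K=\lfloor1/(128\epsilon^2)\rfloor\ge2$. Take a maximal $32\epsilon\delta$-separated subset of the ball of radius $1/2$ in $\mathbb R^{k-1}$, which is a single point if $k=1$. Let $\mathcal C$ be its product with the multiples of $4\delta$ in $[-1/2,1/2]$. Comparing volumes gives
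$$|\mathcal C|\ge\epsilon^{1-k}(64\delta)^{-k}. \tag{6}$$

Let $X=\mathcal C\times\mathcal Z$ for a finite set $\mathcal Z$. Write $c(x)$ for the first component of $x$, and call the fibers of $c$ *cells*. With $\mathbf e$ the last coordinate vector, each $b:X\to\{\pm1\}$ defines a target
$$g(x)=c(x)+\delta\,b(x)\,\mathbf e\in B.$$

**Lemma 4.7.** *Suppose that $\sigma_g>0$ under $D$ and that the function $c$ has edge less than $\epsilon$. Let $b^*$ be a sign of least $D$-weight. Let $A^*$ consist of the points of the support of $D$ that have sign $b^*$ and lie in a chosen heaviest cell. If $A\cap\operatorname{supp}D\subset A^*$ and $D(A)\ge D(A^*)/K$, then $b^*\mathbf 1_A\mathbf e$ has edge at least $\epsilon$.*

*Proof.* Use primes for an independent copy under $D$. Distinct last coordinates in $\mathcal C$ differ by at least $4\delta$, so
$$\operatorname{Cov}_D(c,g)=\tfrac12\mathbf E\langle c-c',g-g'\rangle\ge\tfrac14\mathbf E|c-c'|^2=\sigma_c^2/2.$$
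The assumption on $c$ therefore gives $\sigma_c<2\epsilon\sigma_g$.

Let $p\le1/2$ be the weight of the sign $b^*$. Since $\sigma_g\le\sigma_c+2\delta\sqrt p$, we have $p>0$ and
$$\sigma_g\le4\delta\sqrt p,\qquad \sigma_c^2\le64\epsilon^2\delta^2p.$$

Let $\pi$ be the weight outside the heaviest cell, whose center we call $c^*$. Since $\Pr\{c\ne c'\}\ge\pi$, we have $\sigma_c^2\ge\frac12(32\epsilon\delta)^2\pi$. Thus $\pi\le p/8$ and $D(A^*)\ge p/2$. Moreover, $(1-\pi)|c^*-\mathbf Ec|^2\le\sigma_c^2$, which gives $|c^*-\mathbf Ec|\le8\epsilon\delta\le\delta/2$.

Put $f=b^*\mathbf 1_A\mathbf e$. As $b^*\mathbf Eb\le0$,
$$\operatorname{Cov}_D(f,g)=D(A)\bigl(b^*\langle c^*-\mathbf Ec,\mathbf e\rangle+\delta(1-b^*\mathbf Eb)\bigr)\ge D(A)\,\delta/2.$$
Since $\sigma_f\le\sqrt{D(A)}$, the edge is at least $\frac18\sqrt{D(A)/p}\ge1/\sqrt{128K}\ge\epsilon$. □

The base learners below return $c$ when it has edge at least $\epsilon$. Otherwise they return $b^*\mathbf 1_A\mathbf e$ for a set $A$ in some family $\mathcal A$. We let $\mathcal F$ consist of the affine images of these functions.

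Suppose $\mathcal A$ has VC dimension at most $v$, with $v\ge1$. On $n\ge v$ instance–threshold pairs, each coordinate of $\mathcal F$ has at most $(n+1)^2(1+(en/v)^v)$ patterns. Its pseudo-dimension is thus at most an absolute constant times $v$.

We choose $b$ uniformly at random, so that a lower bound on average holds for some fixed target. Call $x$ *hidden* if $b(x)$ remains uniform given everything the master has seen. At a hidden instance, the conditional squared error is at least $\delta^2$. The error is also at least $\delta$ with conditional probability at least $1/2$.

**Proof of the lower bounds on examples in Theorem 3.3.** Apply (F4) with $v$ a small constant multiple of $d$. This gives a set $\mathcal Z$ of size at least a constant times $dK\ln K$, and a family $\mathcal R$ of subsets of $\mathcal Z$. Every subset of $\mathcal Z$ is a union of $K$ members of $\mathcal R$.

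Let $\mathcal A$ contain a copy of $\mathcal R$ in each cell. A shattered set lies in one cell, and the other cells contribute only the empty trace. So $\mathcal A$ has VC dimension at most $v+1$.

When $c$ is inadequate, the base learner writes $A^*$ as a union of $K$ members of $\mathcal A$ and uses the heaviest. On labels not generated by any $b$, it returns zero. This single learner is $\epsilon$-weak for every $b$, and it does not depend on $b$. Every unsampled instance is therefore hidden.

Put $n=|X|-1$. By (6), $n$ is at least a constant times $d\,\epsilon^{-(k+1)}\ln(1/\epsilon)\,\delta^{-k}$. Let $\mathcal P$ spread mass $q$ evenly over $n$ instances and put the rest on the remaining one. If $m\le n/(2q)$, the expected hidden mass is at least $q/2$. The squared error is then at least $q\delta^2/2$, and an error of at least $\delta$ has probability at least $q/4$.

For squared error, use both $(\delta,q)=(1/4,64\rho)$ and $(\delta,q)=(2\sqrt\rho,1)$. For interpolation, use $(\delta,q)=(2\eta,8\rho)$. Each choice forces $m>n/(2q)$, which gives the claimed bounds. □

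**Proof of the lower bounds on calls in Theorem 3.3.** Let $\mathcal Z=[K]^\Lambda\times[n]$ and let $\mathcal P$ be uniform. Choose $n$ so large that $m/|X|\le\rho$. A *slab* is the part of one cell on which one of the first $\Lambda$ coordinates of $\mathcal Z$ takes a given value.

Let $\mathcal A$ consist of the intersections of slabs with $\{b=1\}$ and with $\{b=-1\}$. Each instance belongs to at most $\Lambda$ of these sets. Their VC dimension is therefore at most $1+\log_2\Lambda$.

On altered labels, the base learner returns zero. When $c$ is inadequate, it chooses a coordinate uniformly from $[\Lambda]$. This divides the heaviest cell into $K$ slabs. It takes the slab containing the most weight of $A^*$, and lets $A$ be the points of that slab with sign $b^*$. By Lemma 4.7, it is $\epsilon$-weak.

Tell the master which slab was taken, and call that slab *exposed*. The choice of slab depends only on the submitted sample and the learner's coins. By induction over the calls, all instances outside the sample and the exposed slabs are hidden.

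*Squared error.* Take $\Lambda=1$ and $\delta=2\sqrt\rho$. A call exposes mass at most $1/(K|\mathcal C|)$. If $T\le K|\mathcal C|/4$, at least half the mass is hidden, and the squared error is at least $2\rho$. Now apply (6).

*Interpolation.* Take $\delta=2\eta$, $q=\lfloor\frac K2\log_2\frac1{16\rho}\rfloor$ and $\Lambda=2q^2$. Then $q$ is of order $K\ln(1/\rho)$, and the extra assumption on $d$ accommodates $\mathcal A$.

For each cell, draw in advance the coordinates for its successive exposures. The first $q$ contain a repetition with probability at most $1/4$. If $T\le q|\mathcal C|/2$, at least half the cells have at most $q$ exposures. In expectation, then, at least a quarter of the cells have at most $q$ exposures, all in distinct coordinates.

The unexposed fraction of such a cell is at least $(1-1/K)^q\ge4^{-q/K}\ge16\rho$. The expected hidden mass is thus at least $3\rho$, and the failure probability is at least $3\rho/2$. Hence $T>q|\mathcal C|/2$, and (6) completes the proof. □

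### 4.5. Many outputs

**Proof of Theorem 3.4.** Let $\mathcal C$ be a maximal subset of $\{\pm(k-1)^{-1/2}\}^{k-1}$ with pairwise inner products at most $\tau$. By Hoeffding's inequality, each member has inner product above $\tau$ with at most a fraction $e^{-\tau^2(k-1)/2}$ of the cube. Hence $|\mathcal C|\ge e^{\tau^2(k-1)/2}$.

Let $X=\mathcal C\times[n]$, with $\mathcal P$ uniform and $b:X\to\{\pm1\}$ uniformly random. Set
$$g(x)=(\alpha\,c(x),\ \delta\,b(x)),\qquad \delta^2=(1-\tau)(1-\epsilon^2),\qquad \alpha^2=1-\delta^2\ge\epsilon^2.$$

On altered labels, the base learner returns zero. Otherwise it finds a heaviest cell $c^*$ and returns $f=(\alpha c,\delta\beta)$. Here $\beta=b$ on that cell, and $\beta=\mathbf E_D[b\mid c\ne c^*]$ elsewhere (zero if the condition has no weight).

Let $\mathcal F$ consist of the affine images of all such functions. The last coordinate of each is constant on three sets determined by $c^*$. It therefore has at most $(\ell+1)^4$ patterns on $\ell$ instance–threshold pairs. Each other coordinate ranges over a linear space of dimension at most two. The pseudo-dimension is thus bounded by an absolute constant.

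We check the edge. Let $\pi=D\{c\ne c^*\}$ and
$$V=\mathbf E_D|f-g|^2=\delta^2\pi\operatorname{Var}_D(b\mid c\ne c^*)\le\delta^2\pi.$$
By the law of total variance, the last coordinate of $g$ has variance at least $V$. The other coordinates have total variance
$$\tfrac12\alpha^2\,\mathbf E|c-c'|^2\ge\epsilon^2(1-\tau)\pi\ge\frac{\epsilon^2V}{1-\epsilon^2}.$$
Thus $V\le(1-\epsilon^2)\sigma_g^2$. Since $V\ge\sigma_f^2-2\operatorname{Cov}_D(f,g)+\sigma_g^2$,
$$2\operatorname{Cov}_D(f,g)\ge\sigma_f^2+\epsilon^2\sigma_g^2\ge2\epsilon\,\sigma_f\sigma_g.$$
When $\sigma_g>0$ the covariance is positive, so the learner is $\epsilon$-weak.

If $T\le\tau|\mathcal C|$, choose $n$ so that $m\le\tau|X|$. Each call exposes at most one cell, so mass at least $1-2\tau$ remains hidden. If instead $m\le\tau|\mathcal C|$, take $n=1$. Every exposed cell is then a sampled instance, so mass at least $1-\tau$ remains hidden. In either case the squared error is at least $(1-2\tau)\delta^2\ge(1-3\tau)(1-\epsilon^2)$. □

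## 5. Conclusions

For a fixed number of outputs, correlation with the true labels suffices for boosting, and Theorem 3.3 gives its cost. The exponents have a geometric explanation. A pointer takes about $\epsilon^{-2}$ calls. It is guaranteed to distinguish two labels at distance $\eta$ when its pivot lies in a tube of volume about $\epsilon^{k-1}\eta^k$. The lower bounds show that no master can avoid paying for each such tube.

Duffy and Helmbold's analysis of residual fitting uses only inner products, so its bound on iterations does not depend on $k$. Theorem 3.4 shows that no comparable bound follows from weak learnability of the target alone.

We have counted calls and examples rather than running time, and have not optimized the constants that depend on $k$. It remains open whether one algorithm attains both optima up to constants, and what the corresponding bounds are for noisy labels.

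## Appendix A: Technical lemmas

**Lemma A.1.** *If $Q\ge0$ and $b^2\le2q$, then $\Phi(S+b,Q+q)\le\Phi(S,Q)-W(S,Q)(2b-q)$.*

*Proof.* Minimizing a quadratic shows that
$$\Phi(S,Q)=\min_{\ell\ge0}\,\bigl[(1-\ell S)^2+\ell^2Q+6\ell\bigr].$$
In particular $\Phi\ge0$. A minimizer is $\ell=(S-3)/(S^2+Q)$ if $S>3$, and $\ell=0$ otherwise. In both cases $W=\ell(1-\ell S)$. If $S>3$, then $1-\ell S=(Q+3S)/(S^2+Q)\ge3\ell$. So $W\ge3\ell^2$ in both cases. Using this same $\ell$ at $(S+b,Q+q)$ gives
$$\Phi(S+b,Q+q)\le\Phi(S,Q)-2Wb+\ell^2(b^2+q)\le\Phi(S,Q)-2Wb+Wq.\qquad\square$$

**Lemma A.2.** *Statements (2) and (3) hold.*

*Proof.* The tube lies within distance $1/2$ of $B$. It contains an open cylinder of length $|y-y'|/2$ and radius $\kappa|y-y'|/4$. This proves (2).

For (3), let $z=(1-t)y+ty'$ with $1/4\le t\le3/4$. Then
$$\langle v,z-\theta\rangle\ge\kappa\bigl((1-t)|y-\theta|+t|y'-\theta|\bigr)\ge\kappa|y-y'|/4.$$
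Every point closer than $\kappa|y-y'|/4$ to $z$ therefore lies in $H(\theta,v)$. □

**Lemma A.3.** *Let $v_1,\dots,v_J$ be unit vectors. Let $Y$ be the set of points lying outside fewer than $J/(k+1)$ of the cones $\Gamma(\theta,v_j)$. Then $Y\subset\Gamma(\theta,v)$ for some unit vector $v$.*

*Proof.* For $y\in Y$, the set $\{v\in B:\langle v,y-\theta\rangle\ge\kappa|y-\theta|\}$ is compact and convex. Any $k+1$ of these sets share some $v_j$. By Helly's theorem, they all share a point. If this point is nonzero, normalize it. Otherwise $Y\subset\{\theta\}$, and any unit vector works. □

We use the following published facts. Their constants are absolute.

**(F1)** A family of VC dimension at most $v$ has at most $(en/v)^v$ traces on $n\ge v$ points (Sauer's lemma; see Anthony & Bartlett, 1999).

**(F2)** For a class of functions, the expected supremum of the true mean minus the empirical mean is at most twice the expected Rademacher average $\mathbf E\sup_f\frac1n\sum_i\varsigma_if(x_i)$. This average is unchanged by taking convex hulls. It grows by at most a factor $L$ under composition with an $L$-Lipschitz function vanishing at zero. On fixed points, it is at most $\sqrt{2\ln(N)/n}$ for $N$ vectors in $[-1,1]^n$, and at most $C\sqrt{v/n}$ for indicators of a family of VC dimension $v$ (see Boucheron, Bousquet, & Lugosi, 2005, Section 3).

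**(F3)** For a family of VC dimension at most $v$, with $v\ge1$, the empirical measure of $N\ge2$ independent draws from $\mu$ satisfies, with positive probability, $|\hat\mu(A)-\mu(A)|\le\mu(A)/2+Cv\ln(N)/N$ for all members $A$ (Li, Long, & Srinivasan, 2001).

**(F4)** For $v\ge5$ and $K\ge2$, there is a family of VC dimension at most $v$ whose $K$-fold unions shatter a set of size at least a constant times $vK\ln K$ (Eisenstat & Angluin, 2007).
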